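# A two-point proof of second order minimaxity in inverse boundary problems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05.

*Key words and phrases.* Inverse problem, minimax risk, linear estimator, two-point prior.

**Abstract**

A Sobolev-smooth function is estimated from its Fourier coefficients, observed in Gaussian noise whose variance grows at least geometrically with the frequency. Golubev and Khasminskii found the minimax risk up to a relative error $O(1/W)$, where $W$ is the bandwidth, and showed that linear estimators attain it. We give a short proof that uses only two values of the parameter. The same inequality yields their exponentially accurate expansion for the heat equation, under an additional condition on the noise level which we prove to be necessary. Without that condition, a linear estimator is shown to be minimax up to a relative error $O(1/W^2)$.

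## 1 Introduction

Recovering initial or boundary data from a noisy solution of the heat or Laplace equation is a severely ill-posed problem. On Sobolev classes the risk decreases only logarithmically, and its leading term does not distinguish between reasonable estimators. The main result of Golubev & Khasminskii (1999), contained in their Theorems 1 and 2, gives the minimax risk with relative error $O(1/W)$ and shows that a linear estimator attains it. Their Theorem 3 is a refinement for the heat equation. All our references to their statements concern the Weierstrass Institute preprint, which we have not compared with the journal version.

Their proof of the main result starts from the saddle point of Pinsker (1980) and puts a random sign on every nonzero frequency below $W$. It then bounds the risk of the Bayes estimator through exponential moments, compares several weighted sums, and analyses the equation for $W$.

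Among related results, Efromovich (1997) obtained sharp logarithmic asymptotics for periodic deconvolution on Sobolev classes. Butucea & Tsybakov (2008), working with supersmooth densities, obtained the exact first order constant from two hypotheses in a problem where the bias dominates. This is the closest precedent known to us for our lower bound. Allard (2025) bounds the remainder in Pinsker's theorem by following the classical proof.

The present paper does two things.

i) It proves the main result in full (Theorem 1 below). Let $m$ be the first frequency at which the noise variance is at least $m$ times the squared semi-axis of the Sobolev ellipsoid. The two ends of that axis give the lower bound, and the filter with bandwidth $m$ gives the upper bound. No saddle point or formula for the linear minimax risk is needed, and the lower bound contains no sums.

ii) It proves the refinement for the heat equation in exactly the range where it is true (Theorem 2 and Proposition 3). As printed, that refinement fails along some sequences of noise levels. Theorem 3 shows that a linear estimator is nevertheless second order minimax without any such restriction.

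All the lower bounds come from one pointwise inequality, Proposition 2. In ii) the priors are those of Golubev and Khasminskii. The inequality replaces their reduction to a two-dimensional problem, which uses a truncated loss, a separate Bayes bound and a Hellinger comparison of two experiments. No outside result is used in the proofs.

### 1.1 Recovery of the initial temperature

Let $u_t=u_{xx}$ on a circle of unit length, and let $\theta_j$ be the coefficients of $u(0,\cdot)$ in the real trigonometric basis. Observing $u(T,\cdot)$ in white noise of spectral density $\varepsilon^2$ amounts to observing

$$Y_j=\theta_j+\varepsilon\sigma_j\xi_j,\qquad j\in\mathbb Z, \tag{1}$$

where the $\xi_j$ are independent $\mathcal N(0,1)$ and $\sigma_j^2=\exp(8\pi^2Tj^2)$. If $u$ is observed for $T\le t\le T'$, then $\sigma_j^{-2}=\int_T^{T'}\exp(-8\pi^2j^2t)\,dt$. In both cases, for some $C_\sigma>0$,

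$$\log\sigma_{j+1}^2-\log\sigma_j^2=C_\sigma j+o(j),\qquad j\to\infty. \tag{2}$$

### 1.2 Recovery of the boundary values of a harmonic function

Let a function be harmonic in the unit disc and observed in white noise on the concentric disc of radius $\rho<1$. For the Fourier coefficients of its boundary values this again gives (1), now with $\sigma_j^2=2(|j|+1)\rho^{-2|j|-2}$.

We therefore study (1) for any positive sequence $\sigma_j=\sigma_{-j}$ such that

$$\sigma_{j+1}/\sigma_j\ge\alpha>1\quad\text{for all large }j. \tag{3}$$

Condition (2) implies (3). For fixed $\beta,L>0$ put

$$\Theta=\Big\{\theta:\sum_j|2\pi j|^{2\beta}\theta_j^2\le L\Big\},\qquad r_\varepsilon=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\sum_j(\tilde\theta_j-\theta_j)^2 .$$

Write $R(h)$ for the maximal risk over $\Theta$ of the linear estimator $(h_jY_j)$, and let $r_\varepsilon^{\mathcal L}=\inf_hR(h)$. The noise variances, the squared semi-axes of $\Theta$ and their ratios are

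$$v_j=\varepsilon^2\sigma_j^2,\qquad b_w=\frac{L}{(2\pi w)^{2\beta}}\quad(w>0),\qquad q_j=\frac{v_j}{b_j}\quad(j\ge1).$$

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c,C$ do not depend on $\varepsilon$ and may change from one occurrence to the next.

## 2 Minimaxity of linear estimators

### 2.1 An upper bound from the bias and the variance

We use Pinsker's weights $h_j^w=[1-|j/w|^\beta]_+$ and the usual bound for their risk.

**Proposition 1** *If $|1-h_j|\le|j/w|^\beta$ for all $j$, then*

$$R(h)\le b_w+\sum_jv_jh_j^2. \tag{4}$$

*If (3) holds and $N<w\le N+1$ for an integer $N\ge1$, then*

$$R(h^w)\le b_w+Cv_Nw^{-2}. \tag{5}$$

Proof. On $\Theta$ the squared bias is at most $w^{-2\beta}\sum_j|j|^{2\beta}\theta_j^2\le b_w$, which gives (4). The weights $h_j^w$ vanish for $|j|>N$. For $|j|=N-i$ with $0\le i\le N$, the inequality $1-x^\beta\le\max(1,\beta)(1-x)$ on $[0,1]$ and condition (3) give

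$$h_j^w\le C(i+1)/w,\qquad v_j\le C\alpha^{-2i}v_N. \tag{6}$$

Since $\sum_i(i+1)^2\alpha^{-2i}<\infty$, (5) follows. ∎

### 2.2 A lower bound from two points

The function $H_t$ in the next proof is familiar from the problem of a bounded normal mean; see Casella & Strawderman (1981) and Donoho & Liu & MacGibbon (1990). We use it pointwise. Theorem 1 needs only the case $A=0$, $t=a$.

**Proposition 2** *Let $\varphi$ be the $\mathcal N(0,v)$ density and let $a\ge0$. There is a probability density $g$, depending only on $a$ and $v$, such that for all $0\le t\le a$, $A\ge0$ and $d,z\in\mathbb R$*

$$\frac12\sum_\pm\big(A+(d\mp t)^2\big)\varphi(z\mp t)\ \ge\ e^{-a^2/v}\,(A+t^2)\,g(z). \tag{7}$$

Proof. The harmonic mean of $\varphi(z-t)$ and $\varphi(z+t)$ is

$$H_t(z)=\frac{e^{-t^2/(2v)}\varphi(z)}{\cosh(tz/v)}\ \ge\ H_a(z).$$

The coefficient of $A$ on the left of (7) is their arithmetic mean, so it is at least $H_t(z)$. The remaining part is a quadratic in $d$ with minimum $t^2H_t(z)$. Hence the left side is at least $(A+t^2)H_a(z)$. By Jensen's inequality, with $Z\sim\mathcal N(0,v)$,

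$$\int H_a(z)\,dz\ \ge\ \frac{e^{-a^2/(2v)}}{\mathbf E\cosh(aZ/v)}=e^{-a^2/v}.$$

Take $g=H_a/\int H_a$. ∎

### 2.3 Expansion of the minimax risk

Our bandwidth is the integer

$$m=\min\{j\ge1:\ q_j\ge j\}.$$

It is finite by (3) and tends to infinity as $\varepsilon\to0$.

Golubev and Khasminskii state their result through two other bandwidths. The first is Pinsker's, the root $W$ of

$$2\sum_{j\ge1}q_j\big[(W/j)^\beta-1\big]_+=1. \tag{8}$$

The second is a root $W_\varepsilon\ge1$ of

$$\varepsilon^2x^{2\beta-1}\sigma_{\lfloor x\rfloor}^2=C_0L, \tag{9}$$

where $C_0>0$ is any fixed constant. The left side of (9) is discontinuous, so we also accept a point at which it jumps across $C_0L$.

**Theorem 1** *Under (3), as $\varepsilon\to0$,*

$$b_m(1-1/m)\le r_\varepsilon\le r_\varepsilon^{\mathcal L}\le R(h^m)\le b_m(1+C/m). \tag{10}$$

*Consequently,*

$$r_\varepsilon=r_\varepsilon^{\mathcal L}\Big(1+O\Big(\frac1W\Big)\Big),\qquad r_\varepsilon=\frac{L}{(2\pi W_\varepsilon)^{2\beta}}+O\Big(\frac1{W_\varepsilon^{2\beta+1}}\Big). \tag{11}$$

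Proof. Consider the two points of $\Theta$ with $\theta_m=\pm\sqrt{b_m}$ and all other coordinates zero. For any estimator $\tilde\theta$, apply (7) with $v=v_m$, $t=a=\sqrt{b_m}$, $A=0$, $z=Y_m$ and $d=\tilde\theta_m$. Integrate over $z$ and over the other observations, whose law does not depend on the sign. This gives

$$r_\varepsilon\ge b_me^{-1/q_m}\ge b_m(1-1/m).$$

By the minimality of $m$,

$$v_{m-1}<mb_{m-1}\le Cmb_m. \tag{12}$$

So (5) gives $R(h^m)\le b_m(1+C/m)$, and (10) is proved.

It remains to pass from $m$ to the other bandwidths. The single term $j=m$ in (8) shows that

$$(W/m)^\beta\le1+1/m. \tag{13}$$

Thus $1/m=O(1/W)$, which gives the first relation in (11).

For the second, fix $1<\gamma<\alpha^2$. The ratio of consecutive terms of the sequence $q_j/j$ does not depend on $\varepsilon$ and eventually exceeds $\gamma$. Hence $q_j/j\ge c\gamma^{j-m}$ for $j\ge m$, and $q_j/j\le C\gamma^{j-m}$ for $1\le j<m$. On $[j,j+1)$ the left side of (9) lies between two constant multiples of $q_j/j$. Therefore $W_\varepsilon=m+O(1)$ and $b_m=b_{W_\varepsilon}(1+O(1/W_\varepsilon))$. ∎

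Consider now the two models, and put $\ell=\log(L/\varepsilon^2)$. For the Laplace equation the ratios $q_{j+1}/q_j$ are bounded, so $\log(q_m/m)=O(1)$. This means that

$$m=\frac{\ell-2\beta\log\ell}{2\log(1/\rho)}+O(1),$$

and (10) becomes

$$r_\varepsilon=L\Big(\frac{\log(1/\rho)}{\pi\ell}\Big)^{2\beta}\Big(1+4\beta^2\,\frac{\log\ell}{\ell}+O\Big(\frac1\ell\Big)\Big).$$

By (5) and (12), in this model $R(h^w)$ has the same expansion for every $w=m+O(1)$. All these filters are thus second order minimax.

For the heat equation $8\pi^2Tm^2=\ell+O(m)$, whence

$$r_\varepsilon=L(2T/\ell)^\beta\big(1+O(\ell^{-1/2})\big).$$

Here the second order term has relative size $1/m$, and we turn to it next.

## 3 Sharper bounds for parabolic equations

Assume (2). Following Golubev and Khasminskii, let $n$ minimize $|q_j-1|$ over $j\ge1$. In their Section 3, our $n$ and $q_n$ are called $W_\varepsilon$ and $s_\varepsilon^2$. Put

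$$\kappa=\Big(\frac n{n+1}\Big)^\beta,\qquad U=b_{n+1}+2v_n(1-\kappa)^2,\qquad \hat h_j=\begin{cases}1,&|j|<n,\\ 1-\kappa,&|j|=n,\\ 0,&|j|>n.\end{cases}$$

Note that $b_{n+1}=\kappa^2b_n$. Their Theorem 3 asserts that

$$r_\varepsilon=U+O(e^{-cn})\qquad\text{and}\qquad R(\hat h)=r_\varepsilon+O(e^{-cn}). \tag{14}$$

The sequence $q_j$ is $\varepsilon^2$ times a fixed sequence that eventually increases to infinity, so $n\to\infty$ as $\varepsilon\to0$. Comparing $n$ with the indices $1$ and $n+1$, and then using (6) and (2), we get

$$q_n<2,\qquad q_{n+1}>1,\qquad \sum_{|j|<n}v_j\le Cv_{n-1}\le Ce^{-cn}v_n\le Ce^{-cn}. \tag{15}$$

**Theorem 2** *Under (2), as $\varepsilon\to0$,*

$$Ue^{-1/q_{n+1}}-Ce^{-cn}\le r_\varepsilon\le R(\hat h)=U+O(e^{-cn}). \tag{16}$$

*In particular, (14) holds if $\varepsilon\to0$ in such a way that*

$$q_{n+1}\ge e^{\delta n}\quad\text{for some fixed }\delta>0. \tag{17}$$

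Proof. By (4) with $w=n+1$ we have $R(\hat h)\le U+\sum_{|j|<n}v_j$, and equality is attained at $\theta_{n+1}=\sqrt{b_{n+1}}$. With (15), this proves the right half of (16).

For the left half, let $\mathbf y=(\theta_n,\theta_{-n})$ range over the disc $D=\{\|\mathbf y\|^2\le b_n\}$. Set

$$\theta_{n+1}=\pm t,\qquad t=(b_{n+1}-\kappa^2\|\mathbf y\|^2)^{1/2},$$

and let the other coordinates be zero. These points belong to $\Theta$. Take any estimator $\tilde\theta$, with maximal risk $M$. Let $\Psi$ be the projection of $(\tilde\theta_n,\tilde\theta_{-n})$ onto $D$. Projection does not increase the distance to $\mathbf y$.

Apply (7) with $v=v_{n+1}$, $a^2=b_{n+1}$, $z=Y_{n+1}$, $d=\tilde\theta_{n+1}$ and $A=\|\Psi-\mathbf y\|^2$. Integrating as in Theorem 1, we obtain for every $\mathbf y\in D$

$$Me^{1/q_{n+1}}\ \ge\ F(\mathbf y):=\mathbf E'_{\mathbf y}\|\Psi-\mathbf y\|^2+b_{n+1}-\kappa^2\|\mathbf y\|^2. \tag{18}$$

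Under $\mathbf E'_{\mathbf y}$ the observation $Y_{n+1}$ is replaced by an independent variable with density $g$. This density is the same for all $\mathbf y$, so only $(Y_n,Y_{-n})\sim\mathcal N(\mathbf y,v_nI)$ carries information about $\mathbf y$.

The formula for $F$ makes sense on the whole plane. Average it over $\mathbf y\sim\mathcal N(0,\tau I)$, where $\tau=v_n(1-\kappa)/\kappa$. Each coordinate has posterior variance $\tau v_n/(\tau+v_n)=v_n(1-\kappa)$, and so

$$\mathbf EF(\mathbf y)\ge2v_n(1-\kappa)+b_{n+1}-2\kappa^2\tau=U.$$

Outside $D$ we have $F(\mathbf y)\le4\|\mathbf y\|^2$, and $\|\mathbf y\|^2$ is exponential with mean $2\tau$. Together with (18) this gives

$$U\le Me^{1/q_{n+1}}+4(b_n+2\tau)e^{-b_n/(2\tau)}.$$

Since $\tau/b_n=q_n(1-\kappa)/\kappa\le C/n$, the last term is $O(e^{-cn})$. This proves (16). Under (17) we have $e^{-1/q_{n+1}}\ge1-e^{-\delta n}$, and (14) follows. ∎

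The original proof treats $1/q_{n+1}$ as exponentially small, in the display preceding its formula (52). The definition of $n$ does not guarantee this, and condition (17) cannot be removed.

**Proposition 3** *Under (2), as $\varepsilon\to0$,*

$$r_\varepsilon\le U-c\,b_n\min(1/n,\,1/q_{n+1})+Ce^{-cn}. \tag{19}$$

*Hence, along any sequence $\varepsilon\to0$, each of the two assertions in (14) holds for some $c>0$ if and only if (17) holds eventually.*

Proof. Let $\eta=\frac12\min(\beta/n,\,1/q_{n+1})$, and define $w$ by $((n+1)/w)^\beta=1-\eta$. For large $n$ we have $n+1<w<n+2$. By (4) and (15),

$$R(h^w)\le b_{n+1}(1-\eta)^2+2v_{n+1}\eta^2+2v_n(1-\kappa+\kappa\eta)^2+Ce^{-cn}.$$

The second term is at most $\eta b_{n+1}$. The third is $2v_n(1-\kappa)^2+O(\eta b_n/n)$, because $v_n<2b_n$. Thus

$$R(h^w)\le U-\eta b_{n+1}\big(1-O(1/n)\big)+Ce^{-cn},$$

which proves (19).

By (16), the two assertions in (14) are equivalent and follow from (17). Conversely, together with (19) they force $b_n\min(1/n,1/q_{n+1})$ to be exponentially small. Since $b_n$ decreases only as a power of $n$, this implies (17). ∎

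**Remark 1.** For each large integer $k$, choose $\varepsilon$ so that $q_{k+1}=3$. Then $n=k$, and (19) gives $U-r_\varepsilon\ge cb_n/n$. Along this sequence (14) fails, and $\hat h$ is not even second order minimax. Such noise levels are exceptional. Each value of $n$ corresponds to an interval of $\log\varepsilon^{-2}$ of length $(C_\sigma+o(1))n$, and the inequality in (17) fails on a part of length at most $\delta n$.

Pinsker's filter remains second order minimax at the exceptional noise levels too. To see this, we apply Proposition 2 to the product prior of Golubev and Khasminskii. The result also sharpens the first relation in (11).

**Theorem 3** *Under (3), with $W$ defined by (8), $R(h^W)=r_\varepsilon(1+O(m^{-2}))$ as $\varepsilon\to0$. In particular, $r_\varepsilon=r_\varepsilon^{\mathcal L}(1+O(W^{-2}))$.*

Proof. Write $h_j=h_j^W$, $S=\sum_jv_jh_j$, and $x_j=h_j/(1-h_j)$ for $j\ne0$. Equation (8) takes either of the forms

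$$\sum_{j\ne0}\frac{v_jx_j}{b_{|j|}}=1,\qquad \sum_jv_jh_j(1-h_j)=b_W.$$

The second form and (4) give $R(h^W)\le S$. By the first, $\Theta$ contains all points with $\theta_0=0$ and $\theta_j=\pm\sqrt{v_jx_j}$ for $j\neq0$. Take the signs independent and symmetric, and apply (7) to each coordinate with $A=0$ and $t=a=\sqrt{v_jx_j}$. We get

$$r_\varepsilon\ge\sum_{j\ne0}v_jx_je^{-x_j}\ge S-4\sum_jv_jh_j^3. \tag{20}$$

For the last step, note that $x_je^{-x_j}\ge h_j(1-x_j^2)\ge h_j-4h_j^3$ if $h_j\le1/2$, while $h_j-4h_j^3<0$ otherwise.

For $|j|\ge m$, (13) gives $h_j\le1/m$, so these indices contribute at most $S/m^2$ to the last sum in (20). For $|j|<m$, (13) gives $h_j\le h_j^m+1/m$. By (6) and (12), these indices contribute at most $Cv_{m-1}/m^3\le Cb_m/m^2$. Finally, $b_m\le2r_\varepsilon\le2S$ by (10). Therefore

$$S(1-C/m^2)\le r_\varepsilon\le r_\varepsilon^{\mathcal L}\le R(h^W)\le S,$$

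and $1/m=O(1/W)$ by (13). ∎
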